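# Optimal Trade-offs Between Fairness and Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic classifier is often asked to be calibrated within each population group and to have similar error rates across groups. For two classes and two groups, Pleiss et al. showed that calibration together with two equal-cost constraints forces perfect prediction, and they gave a non-tight approximate version. We find the optimal form of this theorem for any number of classes, groups and constraints. We characterize every inequality that bounds a linear loss by a weighted sum of calibration errors and cost disparities. For Equalized Odds we give the best constants in closed form. The key is an exact formula: among classifiers with given error rates, the least distance to calibration is the fractional maximum directed cut of the net confusion between classes. The formula holds whenever, in every class, the true label receives average probability at least 1/2. With any smaller constant, it is NP-hard even to decide whether a calibrated classifier has the given rates.

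## 1 Introduction

Predicted probabilities inform decisions about bail, credit and medical care. Those who use such predictions need them to be *calibrated*, so that a stated probability can be taken at face value in every group. Those who are subject to them may ask for *Equalized Odds* [12], under which each kind of mistake occurs at the same rate in every group. For a binary outcome with unequal base rates, only a perfect predictor meets both demands [6, 14].

Pleiss, Raghavan, Wu, Kleinberg and Weinberger [17] extended this result from error rates to linear costs. Their generalized impossibility theorem says that calibrated classifiers can equalize one cost, but must be perfect to equalize two. Its approximate version bounds the error rates by $16M^3d^4$ times the largest rescaled tolerance. Here the constraint coefficients must be rational, with common denominator $d$ and size at most $M$. The authors note that this bound is not tight.

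Two questions remain. First, how much error is really compatible with given tolerances? Second, what happens when the outcome is a diagnosis or a credit grade, with more than two values? The binary argument rests on the fact that calibrated error rates lie on a line. With many classes they form a set in which membership is NP-hard to test, and calibration itself has several inequivalent meanings.

We answer both questions by computing the least miscalibration that a table of error rates requires (Theorem 1). The formula covers all tables with diagonal at least 1/2, and this threshold cannot be lowered unless P = NP (Theorem 2). Our main result, Theorem 3, gives a necessary and sufficient condition for a linear impossibility bound to hold, for arbitrary costs, classes and groups. The condition is a linear system of polynomial size. For Equalized Odds we solve it explicitly (Theorem 4). The answer shows that the usual calibration measures fall into two families, whose optimal constants can differ by a factor proportional to the number of classes.

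## 2 Related Work

**Quantitative impossibility results** begin with [14] and [17]. The closest recent bound is due to Smola and Smola [18, Theorem C.1(ii)]. For binary Equalized Odds, they bound the error by the disparities in error rates and in mean bias. We compare constants in Section 5. Elzayn and Goldin [8] prove an identity that relates signed miscalibration and imbalance to the squared error of a globally calibrated score. For scalar predictions of real outcomes, they give sufficient conditions for impossibility to fail and for it to persist. These results concern scalar scores and particular fairness criteria. A separate line of work imposes parity on decisions derived from calibrated scores [3, 5, 16].

**Multiclass calibration** can be required of the whole probability vector, of each class [20], or of each set of classes [9]. Distance to calibration was introduced by Błasiok et al. [4]. Gopalan et al. [10] relate the confusion matrix of a calibrated predictor to its second moments, a relation that we use. Qualitative fairness criteria for non-binary outcomes are discussed in [2, 11]. We know of no earlier optimal multiclass trade-off between calibration and error parity.

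**Matrices and channels** supply several of our tools. Kaykobad [13] showed that nonnegative, symmetric, diagonally dominant matrices are completely positive. Our Algorithm 1 extends his factorization to asymmetric matrices. The function $N_J$ below is the standard linear relaxation of maximum directed cut [19]. The zero-tolerance case of Theorem 4 is essentially known: it is the classical case of Koashi and Imoto's description of channels that fix several states [15]. Anshu, Leung and Touchette [1] prove a robust version for one pair of distributions, which we borrow as an example.

## 3 Problem Setup

There are $K\ge2$ classes and groups $G_1,\dots,G_T$. Group $G_t$ has a vector of *base rates* $\mu^t$ with positive entries. Its classifier $h_t$, which may be randomized, outputs a probability vector over the classes. When discussing one group we drop $t$ and write $h_j$ for the probability given to class $j$. The label is $y$, the unit vectors are $e_i$, and $\|p-q\|=\frac12\sum_i|p_i-q_i|$.

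Everything below depends only on the joint law of $(h_t,y)$. "All classifiers" means all such laws with the prescribed base rates. Our bounds therefore hold for every data distribution, and "optimal" means that no better bound follows from the base rates alone.

**Definition 1.** The *generalized rates* of $h$ are $c_{ij}(h)=\mathbb E[h_j\mid y=i]$. Its *error matrix* $W(h)$ has entries $W_{ij}=\mu_ic_{ij}(h)$ for $i\ne j$, and zero diagonal.

For $K=2$, the off-diagonal rates are the generalized false-positive and false-negative rates $c_{fp},c_{fn}$ of [17]. A classifier is *perfect* if $W(h)=0$. Two classifiers satisfy *Equalized Odds* if all their rates agree.

Let $\mathcal W$ be the cone of nonnegative $K\times K$ matrices with zero diagonal. We call $W\in\mathcal W$ *dominant* if $\sum_jW_{ij}\le\mu_i/2$ for all $i$. For an error matrix, this says that every $c_{ii}\ge1/2$.

**Calibration Measures.** A classifier is *calibrated* if $\mathbb E[e_y\mid h]=h$. We measure departures from calibration by
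$$\mathrm{ece}(h)=\mathbb E\bigl\|\mathbb E[e_y\mid h]-h\bigr\|,\qquad \mathrm{dist}(h)=\inf_{h'}\mathbb E\|h-h'\|,\qquad \mathrm{bias}(h)=\|\mathbb Eh-\mu\|.$$
The infimum is over calibrated $h'$ jointly distributed with $(h,y)$. Taking $h'=\mathbb E[e_y\mid h]$ shows that $\mathrm{dist}\le\mathrm{ece}$.

For a set $S$ of classes, let $h_S=\sum_{j\in S}h_j$ and $\mathrm{gap}_S(h)=\mathbb E\,|\Pr[y\in S\mid h_S]-h_S|$. The classwise and subset errors are
$$\mathrm{cw}(h)=\tfrac12\sum_j\mathrm{gap}_{\{j\}}(h),\qquad \mathrm{sub}(h)=\max_S\mathrm{gap}_S(h).$$
By Jensen's inequality, both are at least $\mathrm{bias}(h)$.

**Definition 2.** A calibration measure $\epsilon$ is *joint* if $\mathrm{dist}\le\epsilon\le\mathrm{ece}$. It is *marginal* if $\mathrm{bias}\le\epsilon\le\max(\mathrm{cw},\mathrm{sub})$.

For $K=2$, the calibration gap of [17] equals $\mathrm{ece}=\mathrm{cw}=\mathrm{sub}$, so it belongs to both families.

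### 3.1 Geometric Characterization of Miscalibration

Regard the classes as vertices of a directed graph. Give the edge $i\to j$ the *net confusion* $f_{ij}=\max(W_{ij}-W_{ji},0)$. Define
$$N_J(W)=\max_{\xi\in[0,1]^K}\sum_{i,j}f_{ij}\min(\xi_i,1-\xi_j),\qquad N_M(W)=\frac12\sum_i\Bigl|\sum_j(W_{ij}-W_{ji})\Bigr|. \tag{1}$$

The function $N_J$ vanishes exactly on symmetric matrices. It charges one unit for a directed path with one or two edges, and more for a longer path. The function $N_M$ vanishes on all directed cycles, and charges one unit for a path of any length.

**Theorem 1 (Least miscalibration).** *Fix base rates $\mu$, with smallest entry $\mu_{\min}$.*

*(a) Every classifier satisfies $\mathrm{dist}(h)\ge N_J(W(h))$ and $\mathrm{bias}(h)=N_M(W(h))$.*

*(b) Every dominant $W$ is the error matrix of a classifier with $\mathrm{dist}=N_J(W)$ and $\mathrm{bias}=\mathrm{cw}=\mathrm{sub}=N_M(W)$.*

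*(c) If $2W$ is dominant and $N_J(W)\le\mu_{\min}/2$, then some classifier $h$ satisfies*
$$\mathrm{ece}(h)\le N_J(W),\qquad \sum_{i,j}|W(h)_{ij}-W_{ij}|\le 6N_J(W)^2/\mu_{\min}.$$

The proof is in Sections S1 and S2. From now on, $N$ means $N_J$ when $\epsilon$ is joint and $N_M$ when $\epsilon$ is marginal.

## 4 Relaxing Calibration and Cost Parity Together

A *cost function* for $G_t$ has the form $g_t=\sum_{i\ne j}a^t_{ij}c_{ij}(h_t)$ with nonnegative coefficients. An equal-cost constraint sets the difference between two groups' costs to zero. That difference is linear in the error matrices $W^t=W(h_t)$. We therefore consider arbitrary linear *disparities* $D_1,\dots,D_m$, and an arbitrary linear *loss* $\mathcal L$ that we wish to bound:
$$D_\ell=\sum_t\langle A^{\ell,t},W^t\rangle,\qquad \mathcal L=\sum_t\langle B^t,W^t\rangle. \tag{2}$$
Here $\langle F,W\rangle=\sum_{i,j}F_{ij}W_{ij}$, and the coefficient matrices are real with zero diagonal. The loss could be a single error rate or the total error of a group.

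**Feasibility.** Let $\epsilon$ be $\mathrm{dist}$ or any marginal measure. By Theorem 1, a dominant $W$ can be attained with $\epsilon(h)\le\delta$ if and only if $N(W)\le\delta$. Dominance is exactly where such a simple test stops being possible.

**Theorem 2 (The threshold 1/2).** *Fix any $\gamma>0$. Given rational base rates and rational rates $(c_{ij})$ with all $c_{ii}\ge\frac12-\gamma$, it is NP-hard to decide whether some calibrated classifier has these rates. Here $K$ is part of the input.*

(Proof in Section S3.)

**An Algorithm.** A single construction attains all the values in Theorem 1(b). It blurs a perfect prediction between two classes. Write $e_{ij}=(e_i+e_j)/2$.

> **Algorithm 1: The classifier $h^W$.**
> **Input:** base rates $\mu$ and a dominant $W$.
> For an individual of class $i$, output $e_{ij}$ with probability $2W_{ij}/\mu_i$, for each $j\ne i$. Otherwise output $e_i$.

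The construction uses the label. Its role is to show that our bounds are attained, not to post-process a trained model.

**Impossibility of Satisfying Several Constraints.** Valid bounds turn out to correspond to matrices of the following kind.

**Definition 3.** Let $\alpha\ge0$, and let $F$ have zero diagonal. For a joint measure, $F$ is *$\alpha$-admissible* if
$$F_{ij}+F_{ji}\le0\quad\text{and}\quad F_{ik}+F_{kj}\le\alpha$$
for all $i,j,k$, not necessarily distinct. For a marginal measure, $F$ is *$\alpha$-admissible* if some $\varphi\in[0,\alpha]^K$ satisfies $F_{ij}\le\varphi_i-\varphi_j$ for all $i,j$.

**Theorem 3 (Optimal impossibility result).** *Fix the base rates, the loss and disparities (2), and a joint or marginal measure $\epsilon$.*

*(a) Let $\alpha_t,\beta_\ell\ge0$. The inequality*
$$\mathcal L\le\sum_t\alpha_t\,\epsilon(h_t)+\sum_\ell\beta_\ell\,|D_\ell| \tag{3}$$
*holds for all classifiers if and only if there are $\lambda_\ell\in[-\beta_\ell,\beta_\ell]$ such that $B^t-\sum_\ell\lambda_\ell A^{\ell,t}$ is $\alpha_t$-admissible for every $t$.*

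*(b) For tolerances $\delta_t,\eta_\ell\ge0$, let $\Phi(\delta,\eta)$ be the supremum of $\mathcal L$ over classifiers with all $\epsilon(h_t)\le\delta_t$ and all $|D_\ell|\le\eta_\ell$. Then $\Phi(\delta,\eta)\le\Lambda$, where*
$$\Lambda=\sup\bigl\{\mathcal L:\ W^t\in\mathcal W,\ N(W^t)\le\delta_t,\ |D_\ell|\le\eta_\ell\bigr\}$$
*is the value of a linear program with $O(TK^2+m)$ variables and constraints. Suppose $\Lambda<\infty$.*

- *If $\epsilon$ is $\mathrm{dist}$ or is marginal, then $\Phi(\tau\delta,\tau\eta)=\tau\Lambda$ for all sufficiently small $\tau>0$.*
- *If $\epsilon$ is any joint measure and all $\eta_\ell>0$, then $\Phi(\tau\delta,\tau\eta)=\tau\Lambda-O(\tau^2)$ as $\tau\to0$.*

**Corollary 3.1 (Exact impossibility).** *The constraints $D_1=\dots=D_m=0$ force calibrated classifiers $h_1,\dots,h_T$ to be perfect if and only if some $\lambda\in\mathbb R^m$ satisfies*
$$\sum_\ell\lambda_\ell\bigl(A^{\ell,t}_{ij}+A^{\ell,t}_{ji}\bigr)>0\qquad\text{for all }t\text{ and all }i\ne j.$$
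*In that case, for joint measures, every loss obeys a bound of the form (3).*

(Proofs in Section S4.) The setting of [17] is $K=T=m=2$. There, Theorem 3(b) replaces the constant $16M^3d^4$ by the exact worst case for small tolerances, with no rationality assumption.

The corollary also identifies the hypothesis that the exact theorem of [17] needs. Let $\pi_t$ be the positive base rate of $G_t$. For a cost $g_t=a_tc_{fp}+b_tc_{fn}$, put $\kappa_t=a_t/(1-\pi_t)+b_t/\pi_t$, assumed positive. A calibrated $h_t$ has both error entries equal to some $z_t\ge0$, and its cost is $\kappa_tz_t$. So two costs $g,g'$ force perfection exactly when $\kappa_1\kappa_2'\ne\kappa_2\kappa_1'$.

This condition holds if $\pi_1\neq\pi_2$ and the costs are non-proportional with group-independent coefficients. It can fail for distinct group-dependent costs. For example, $(1-\pi_t)c_{fp}$ and $\pi_tc_{fn}$ agree on every calibrated classifier.

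**Equalized Odds.** Take two groups with $\mu^1\ne\mu^2$, and let $r_i=\mu^2_i/\mu^1_i$. List the distinct ratios as $\rho_1<\dots<\rho_n$. Then $n\ge2$. For $1\le s<n$, set
$$u_s=\frac{\rho_{s+1}+\rho_s}{\rho_{s+1}-\rho_s},\qquad v_s=\frac{2}{\rho_{s+1}-\rho_s}.$$
Write $[u]_q$ for the largest sum of at most $q$ consecutive terms of $u$, so that $[u]_\infty$ is the full sum. Define $[v]_q$ likewise. Finally, let
$$\mathrm{err}=\sum_{i,j:\,r_i\ne r_j}W^1_{ij},\qquad \Delta=\sum_{i\ne j}\mu^2_i\,|c_{ij}(h_1)-c_{ij}(h_2)|.$$
Thus $\Delta$ measures the violation of Equalized Odds. When the ratios are distinct, $\mathrm{err}$ is the expected probability that $h_1$ places on wrong classes.

**Theorem 4 (Optimal constants for Equalized Odds).** *All classifiers satisfy*
$$\mathrm{err}\le[u]_2\,\epsilon(h_1)+[v]_2\,\epsilon(h_2)+[v]_1\,\Delta\qquad\text{for joint }\epsilon, \tag{4}$$
$$\mathrm{err}\le[u]_\infty\,\epsilon(h_1)+[v]_\infty\,\epsilon(h_2)+[v]_\infty\,\Delta\qquad\text{for marginal }\epsilon. \tag{5}$$
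*For every pair of base rates and every such $\epsilon$, these bounds are optimal. In any valid bound $\mathrm{err}\le\alpha_1\epsilon(h_1)+\alpha_2\epsilon(h_2)+\beta\Delta$ with nonnegative coefficients, each coefficient is at least the one displayed.*

(Proof in Section S5.)

**Implications.** Calibration and Equalized Odds allow two classes to be confused only if their base-rate ratios agree. When some ratios are close, the constants in (4) are large. A weighted bound then remains useful, since it depends on neither their spacing nor $K$:
$$\sum_{i,j}|r_i-r_j|\,W^1_{ij}\le4\rho_n\,\epsilon(h_1)+4\,\epsilon(h_2)+2\Delta\qquad\text{for joint }\epsilon. \tag{6}$$

With more than two classes, compatibility is no longer decided by counting constraints. If the ratios are distinct, two suitably chosen costs already force perfection. Yet calibrated classifiers with all error rates positive can equalize $\binom K2$ rates, one from each pair $\{c_{ij},c_{ji}\}$. Section S5 proves these two claims and (6).

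Finally, all marginal measures obey the same inequalities (3). For this purpose, checking calibration on all $2^K$ sets of classes guarantees no more than checking the mean prediction.

## 5 Examples

The numbers below are evaluations of the bounds. No data are involved.

**Two Classes.** For $K=2$, Theorem 4 becomes
$$|\pi_1-\pi_2|\,\mathrm{err}\le(\pi_1+\pi_2-2\pi_1\pi_2)\,\epsilon(h_1)+2\pi_1(1-\pi_1)\bigl(\epsilon(h_2)+\Delta\bigr).$$
The bound of [18] is stated through the difference of the groups' signed biases. Expressed in calibration errors, it has coefficient 1 on each of the three terms. Our first coefficient is less than 1, and the other two are at most 1/2.

For $\pi_1=0.3$, $\pi_2=0.5$, exact Equalized Odds and calibration gaps at most $\delta$, the results compare as follows.

| Result | Bound on err |
|---|---|
| Pleiss et al. [17], with $M=1$, $d=7$ | $153{,}664\,\delta$ |
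| Smola and Smola [18] | $10\,\delta$ |
| Theorem 4 (attained for small $\delta$) | $4.6\,\delta$ |

**Many Classes.** As in [1], let $\mu^1$ be uniform and let $\mu^2_i$ be proportional to $i$. Then $u_s=2s+1$ and $v_s=K+1$. For $K\ge3$, the optimal bounds are
$$\mathrm{err}\le4(K-1)\,\epsilon(h_1)+2(K+1)\,\epsilon(h_2)+(K+1)\,\Delta\qquad\text{(joint)},$$
$$\mathrm{err}\le(K^2-1)\bigl(\epsilon(h_1)+\epsilon(h_2)+\Delta\bigr)\qquad\text{(marginal)}.$$
So the worst-case error per unit of tolerance grows linearly in $K$ for joint calibration, and quadratically for classwise calibration.

## 6 Discussion and Conclusion

The conflict between calibration and error parity is governed by the net confusion between classes. Joint calibration charges for it in paths of at most two edges, and marginal calibration in paths of any length. This determines all bounds of the form (3), even though the full set of calibrated error rates is intractable.

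Two limits should be kept in mind. For $\mathrm{ece}$ with $K\ge3$, our constants are optimal, but we determine the worst-case loss at fixed positive tolerances only up to a second-order term. Also, our extremal classifiers need informative features. We do not determine the best fair post-processing of a given imperfect multiclass model.

---

# Supplementary Information

Let $E_{ij}$ be the matrix with a 1 in position $(i,j)$ and zeros elsewhere. A *short path* is either a matrix $E_{ij}$ with $i\ne j$, or a matrix $E_{ik}+E_{kj}$ with $i,k,j$ distinct.

Every short path has $N_J=1$. For two edges, the upper bound is $\min(\xi_i,1-\xi_k)+\min(\xi_k,1-\xi_j)\le1$. In both cases, $\xi_i=1$ and $\xi_j=0$ give equality.

## S1 Decomposition of Error Matrices

**Lemma 1.** *Let $W\in\mathcal W$. For nonnegative matrices $p,q$, write $P_k=\sum_jp_{kj}$ and $Q_k=\sum_iq_{ik}$. Then*
$$N_J(W)=\min\Bigl\{\sum_k\max(P_k,Q_k):\ p,q\ge0,\ \ p_{ij}+q_{ij}\ge W_{ij}-W_{ji}\Bigr\}. \tag{S1}$$
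*Moreover, $W$ is the sum of a symmetric $Z\in\mathcal W$ and a nonnegative combination of short paths with total weight $N_J(W)$.*

*Proof.* The term $f_{ij}\min(\xi_i,1-\xi_j)$ is the minimum of $p_{ij}\xi_i+q_{ij}(1-\xi_j)$ over nonnegative $p_{ij},q_{ij}$ with sum $f_{ij}$. By the bilinear minimax theorem,
$$N_J(W)=\min_{p+q=f}\ \max_{\xi\in[0,1]^K}\sum_k\bigl(P_k\xi_k+Q_k(1-\xi_k)\bigr)=\min_{p+q=f}\sum_k\max(P_k,Q_k).$$
The objective is nondecreasing in $p$ and $q$, so we may relax the constraint to $p+q\ge f$. This gives (S1).

Take an optimal pair with $p+q=f$, and let $Z_{ij}=\min(W_{ij},W_{ji})$. Then $W=Z+p+q$. For each $k$ with $\max(P_k,Q_k)>0$, we decompose column $k$ of $q$ together with row $k$ of $p$. Give the path $E_{ik}+E_{kj}$ the weight
$$q_{ik}\,p_{kj}/\max(P_k,Q_k).$$
A positive weight forces $i,k,j$ to be distinct, because $f$ has zero diagonal and $f_{ik}f_{ki}=0$.

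These paths use at most $q_{ik}$ of each incoming edge and at most $p_{kj}$ of each outgoing edge. Their total weight is $\min(P_k,Q_k)$. The remainder has total $P_k+Q_k-2\min(P_k,Q_k)$, and we cover it by single edges. The weight used at $k$ is therefore $\max(P_k,Q_k)$. Summing over $k$ finishes the proof. ∎

By (1), both $N_J$ and $N_M$ are continuous and positively homogeneous. By (S1) and (1), both are convex, and each condition $N(W)\le\delta$ can be written with $O(K^2)$ variables and linear constraints.

## S2 Proof of Theorem 1

**Part (a).** We have $\mu_i-\mathbb Eh_i=\sum_j(W_{ij}-W_{ji})$, which gives the formula for the bias.

For the distance, fix $\xi\in[0,1]^K$. Whenever $f_{ij}>0$, put $F_{ij}=\min(\xi_i,1-\xi_j)$ and $F_{ji}=-F_{ij}$. Set all other entries to zero. Then $F$ is antisymmetric, and
$$\mathbb E[e_y^\top Fh]=\langle F,W\rangle=\sum_{i,j}f_{ij}\min(\xi_i,1-\xi_j).$$

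Every entry in row $k$ of $F$ lies in $[\xi_k-1,\xi_k]$, an interval of length one. Hence $e_k^\top F(p-p')\le\|p-p'\|$ for all probability vectors $p,p'$.

If $h'$ is calibrated, conditioning on $h'$ gives $\mathbb E[e_y^\top Fh']=\mathbb E[h'^\top Fh']=0$. Therefore
$$\langle F,W\rangle=\mathbb E[e_y^\top F(h-h')]\le\mathbb E\|h-h'\|.$$
Now take the maximum over $\xi$ and the infimum over $h'$.

**Part (b).** Dominance makes $h=h^W$ well defined. The event $\{y=i,\ h=e_{ij}\}$ has mass $2W_{ij}$, so $W(h)=W$.

For any set $S$, the score $h_S$ lies in $\{0,\frac12,1\}$. Since $y$ is always in the support of $h$, the values 0 and 1 are always correct. Only the value $\frac12$ contributes to the gap, so
$$\mathrm{gap}_S(h)=\bigl|\Pr[y\in S]-\mathbb Eh_S\bigr|.$$
It follows that $\mathrm{cw}=\mathrm{sub}=\mathrm{bias}=N_M(W)$.

To bound the distance, split each event $\{y=i,\ h=e_{ij}\}$ at random according to the decomposition in Lemma 1. A path of weight $x$ then owns mass $2x$ on each of its edges. Let $h'=h$, except in two cases.

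- On the mass owned by a single edge $E_{ij}$, change $e_{ij}$ to $e_i$.
- On the mass owned by the second edge of $E_{ik}+E_{kj}$, where $y=k$, change $e_{kj}$ to $e_{ik}$.

Now each output $e_i$ goes only to class $i$, and each output $e_{ik}$ goes to equal masses of classes $i$ and $k$. So $h'$ is calibrated.

A path of weight $x$ moves mass $2x$ by distance $\frac12$. Hence $\mathbb E\|h-h'\|=N_J(W)$. Together with (a), this gives $\mathrm{dist}(h)=N_J(W)$.

**Part (c).** Put $\nu=N_J(W)$. If $\nu=0$, then $W$ is symmetric and $h^W$ is calibrated. Otherwise let $\theta=2\nu/\mu_{\min}\in(0,1]$. Using Lemma 1, form disjoint cells of the population as follows.

- For each pair $i<j$, take mass $2Z_{ij}$ from each of the two classes and output $e_{ij}$.
- For each edge $E_{ij}$ of weight $x$, take mass $x$ from class $i$ and output $e_j$.
- For each path $E_{ik}+E_{kj}$ of weight $x$, take mass $x$ from class $i$ and mass $x(1-\theta)/\theta$ from class $k$. Output $(1-\theta)e_k+\theta e_j$.

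The mass taken from class $i$ is at most
$$2\sum_jW_{ij}+\nu/\theta\le\mu_i/2+\mu_{\min}/2\le\mu_i,$$
so the cells exist. Predict perfectly on the remaining population.

Cells of the first kind are calibrated. For a cell of the second kind, its mass times the distance between its label distribution and its output is $x$. A cell of the third kind has mass $x/\theta$ and label distribution $(1-\theta)e_k+\theta e_i$, so this product is again $x$. By convexity, merging cells with equal outputs cannot increase the total. Thus $\mathrm{ece}(h)\le\nu$.

The first two kinds reproduce their shares of $W$ exactly. The third kind contributes $x(1-\theta)(E_{ik}+E_{kj})+x\theta E_{ij}$ in place of $x(E_{ik}+E_{kj})$. The total entrywise discrepancy is at most $3\theta\nu=6\nu^2/\mu_{\min}$. ∎

## S3 Proof of Theorem 2

A matrix is *completely positive* if it is a finite sum of matrices $bb^\top$ with $b\ge0$. Such matrices form a closed convex cone. Dickinson and Gijben [7] proved that deciding whether a rational symmetric matrix lies in this cone is NP-hard (under Turing reductions).

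We first show that the rates $(c_{ij})$ belong to a calibrated classifier exactly when the matrix $X=(\mu_ic_{ij})$, diagonal included, is completely positive. If $h$ is calibrated, then $X=\mathbb E[e_yh^\top]=\mathbb E[hh^\top]$. Conversely, suppose $X=\sum bb^\top$ with each $b\ge0$ nonzero. Output $h=b/|b|_1$ with probability $|b|_1^2$, and draw $y$ from $h$. These probabilities sum to one because the entries of $X$ do. The resulting classifier is calibrated and has the required base rates and rates.

Now let $H$ be a rational symmetric $n\times n$ matrix. We may assume that $H$ is entrywise nonnegative, since otherwise it is not completely positive. We may also assume that $\gamma$ is rational. Let $R$ be the largest row sum of $H$, put $\omega=(R+1)/\gamma$, and define
$$H'=\begin{pmatrix}H+\omega I&\omega I\\ \omega I&\omega I\end{pmatrix}.$$
Scale $H'$ to have total sum one and regard it as $X$. Every diagonal rate is at least $\omega/(2\omega+R)\ge\frac12-\gamma$. It remains to show that $H'$ is completely positive if and only if $H$ is.

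If $H$ is completely positive, then so is
$$H'=(H\oplus0)+\omega\sum_i(e_i+e_{n+i})(e_i+e_{n+i})^\top.$$

Conversely, let $H'=\sum bb^\top$ with $b\ge0$. The zeros in row $n+i$ force every $b$ with $b_{n+i}>0$ to be supported on $\{i,n+i\}$. Summing over these vectors gives $\sum b_{n+i}^2=\sum b_ib_{n+i}=\omega$. By Cauchy–Schwarz, $\sigma_i:=\sum b_i^2\ge\omega$.

The remaining vectors are supported on the first $n$ coordinates, and they factor $H-\mathrm{diag}(\sigma_i-\omega)$. Adding back this nonnegative diagonal shows that $H$ is completely positive. ∎

## S4 Proof of Approximate and Exact Impossibility

**Lemma 2.** *Let $F$ have zero diagonal and let $\alpha\ge0$. Then $\langle F,W\rangle\le\alpha N(W)$ for all $W\in\mathcal W$ if and only if $F$ is $\alpha$-admissible.*

*Proof.* Consider $N_J$ first. Testing the inequality on $E_{ij}+E_{ji}$ and on short paths gives all the conditions of Definition 3. Conversely, an admissible $F$ has inner product at most 0 with any symmetric $Z\in\mathcal W$, and at most $\alpha$ with any short path. Lemma 1 then gives the inequality.

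For $N_M$, put $d_i=\sum_j(W_{ij}-W_{ji})$. These numbers sum to zero. If $F$ is admissible, then
$$\langle F,W\rangle\le\sum_i\varphi_id_i\le\alpha\sum_i\max(d_i,0)=\alpha N_M(W).$$
Conversely, the sum of the edges of any walk has $N_M\le1$, so every walk has $F$-weight at most $\alpha$. Let $\varphi_i$ be the supremum of the weights of walks starting at $i$, including the empty walk. Then $\varphi_i\in[0,\alpha]$. Prepending an edge shows that $\varphi_i\ge F_{ij}+\varphi_j$. ∎

### S4.1 Proof of Theorem 3

**Part (a).** We claim that (3) holds for all classifiers if and only if
$$\mathcal L(\mathbf W)\le\sum_t\alpha_tN(W^t)+\sum_\ell\beta_\ell|D_\ell(\mathbf W)|\quad\text{for all }\mathbf W=(W^1,\dots,W^T)\in\mathcal W^T. \tag{S2}$$

By Theorem 1(a), $\epsilon(h)\ge N(W(h))$, so (S2) implies (3). For the converse, fix $\mathbf W$ and a small $\tau>0$. Apply Theorem 1(b) to each $\tau W^t$ in the marginal case, and Theorem 1(c) in the joint case. This yields classifiers with
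$$\epsilon(h_t)\le\tau N(W^t),\qquad W(h_t)=\tau W^t+O(\tau^2).$$
Substitute them into (3), divide by $\tau$, and let $\tau\to0$. This proves the claim.

Next, put $F^t(\lambda)=B^t-\sum_\ell\lambda_\ell A^{\ell,t}$ and
$$\Psi(\mathbf W,\lambda)=\sum_t\bigl(\langle F^t(\lambda),W^t\rangle-\alpha_tN(W^t)\bigr).$$
Let $\mathbf W$ range over the tuples in $\mathcal W^T$ whose entries sum to one, and let $\lambda$ range over the box $|\lambda_\ell|\le\beta_\ell$. By homogeneity, (S2) says that $\max_{\mathbf W}\min_\lambda\Psi\le0$.

Both domains are compact and convex. The function $\Psi$ is continuous, concave in $\mathbf W$ and affine in $\lambda$. By the minimax theorem and homogeneity, (S2) holds exactly when a single $\lambda$ in the box gives $\Psi(\cdot,\lambda)\le0$ on all of $\mathcal W^T$. This condition separates over the groups. By Lemma 2, it says that each $F^t(\lambda)$ is $\alpha_t$-admissible.

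**Part (b).** Theorem 1(a) gives $\Phi(\tau\delta,\tau\eta)\le\tau\Lambda$ for every $\tau>0$. Section S1 gives the linear program. It is feasible at $\mathbf W=0$, so if $\Lambda<\infty$ it has an optimizer $\mathbf W^*$.

For small $\tau$, every matrix in $\tau\mathbf W^*$ is dominant. Theorem 1(b) then gives equality for $\mathrm{dist}$ and for marginal measures.

For a general joint measure, apply Theorem 1(c) to $\tau(1-C\tau)\mathbf W^*$, where $C>0$ is a constant and $\tau<1/C$ is small. The resulting classifiers satisfy
$$\epsilon(h_t)\le\tau\delta_t,\qquad |D_\ell|\le\tau(1-C\tau)\eta_\ell+C_0\tau^2,$$
where $C_0$ does not depend on $C$ or $\tau$. Choose $C$ with $C\eta_\ell\ge C_0$ for all $\ell$. Then all tolerances are met, and the loss is $\tau\Lambda-O(\tau^2)$. ∎

### S4.2 Proof of Corollary 3.1

By Theorem 1(a), calibrated classifiers have symmetric error matrices. Conversely, every sufficiently small symmetric $W\in\mathcal W$ comes from the calibrated classifier $h^W$. So perfection is forced exactly when the system
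$$\sum_t\sum_{i<j}\bigl(A^{\ell,t}_{ij}+A^{\ell,t}_{ji}\bigr)z^t_{ij}=0\qquad(\ell=1,\dots,m)$$
has no nonzero solution $z\ge0$.

Gordan's theorem states that a system $Xz=0$ has no such solution if and only if $\lambda^\top X$ is entrywise positive for some $\lambda$. This is the stated condition.

Given any loss, a large multiple of this $\lambda$ makes $F^t_{ij}(\lambda)+F^t_{ji}(\lambda)\le0$ for all $t,i,j$. Theorem 3(a) then applies with sufficiently large $\alpha$ and $\beta$. ∎

## S5 Proofs for Equalized Odds

Let $D_{ij}=r_iW^1_{ij}-W^2_{ij}$. For $i\neq j$ this equals $\mu^2_i\bigl(c_{ij}(h_1)-c_{ij}(h_2)\bigr)$, so $\Delta=\sum_{i\ne j}|D_{ij}|$. For any matrices $U,V$,
$$\sum_{i,j}(U_{ij}+r_iV_{ij})\,W^1_{ij}=\langle U,W^1\rangle+\langle V,W^2\rangle+\sum_{i,j}V_{ij}D_{ij}. \tag{S3}$$

**The joint bound.** For $r_i\ne r_j$, put
$$U_{ij}=\frac{r_i+r_j}{r_j-r_i},\qquad V_{ij}=\frac2{r_i-r_j}, \tag{S4}$$
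and set all other entries to zero. Both matrices are antisymmetric. Also $U_{ij}+r_iV_{ij}=1$ whenever $r_i\ne r_j$, so the left side of (S3) is $\mathrm{err}$.

Fix a class $k$ with $r_k=\rho_s$, and set $u_0=u_n=v_0=v_n=0$. The entry $U_{ik}$ is positive only for $r_i<r_k$, where it increases with $r_i$. Hence $U_{ik}\le u_{s-1}$. The entry $U_{kj}$ is positive only for $r_j>r_k$, where it decreases with $r_j$. Hence $U_{kj}\le u_s$. In the same way, $V_{ik}\le v_s$ and $V_{kj}\le v_{s-1}$.

So $U$ is $[u]_2$-admissible, $V$ is $[v]_2$-admissible, and $|V_{ij}|\le[v]_1$. Lemma 2 and Theorem 1(a) turn (S3) into (4).

**The marginal bound.** For a class $i$ with $r_i=\rho_a$, let $\varphi_i=\sum_{s\ge a}u_s$ and $\psi_i=\sum_{s<a}v_s$. Put $U_{ij}=\varphi_i-\varphi_j$ and $V_{ij}=\psi_i-\psi_j$. These matrices are $[u]_\infty$-admissible and $[v]_\infty$-admissible respectively, and $|V_{ij}|\le[v]_\infty$. Both vanish where $r_i=r_j$.

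If $r_i=\rho_a<\rho_b=r_j$, then
$$U_{ij}+r_iV_{ij}=\sum_{s=a}^{b-1}\frac{\rho_s+\rho_{s+1}-2\rho_a}{\rho_{s+1}-\rho_s},\qquad U_{ji}+r_jV_{ji}=\sum_{s=a}^{b-1}\frac{2\rho_b-\rho_s-\rho_{s+1}}{\rho_{s+1}-\rho_s}.$$
Every summand is at least 1. The left side of (S3) is therefore at least $\mathrm{err}$, and (5) follows as before.

**Optimality.** A valid bound with coefficients $\alpha_1,\alpha_2,\beta$ implies its matrix form (S2), so it suffices to test it on matrices. Choose one class for each ratio, and relabel these classes $1,\dots,n$ in increasing order of ratio.

For each $s<n$, consider three configurations supported on $\{s,s+1\}$. The four matrix entries in each row of the table are to be divided by $\rho_{s+1}-\rho_s$.

| | $W^1_{s,s+1}$ | $W^1_{s+1,s}$ | $W^2_{s,s+1}$ | $W^2_{s+1,s}$ | Net confusion | $\Delta$ | err |
|---|---|---|---|---|---|---|---|
| $\mathsf P_s$ | $\rho_{s+1}$ | $\rho_s$ | $\rho_s\rho_{s+1}$ | $\rho_s\rho_{s+1}$ | one unit $s\to s+1$ in $G_1$ | 0 | $u_s$ |
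| $\mathsf Q_s$ | 1 | 1 | $\rho_s$ | $\rho_{s+1}$ | one unit $s+1\to s$ in $G_2$ | 0 | $v_s$ |
| $\mathsf R_s$ | 1 | 1 | $\rho_s$ | $\rho_s$ | none | 1 | $v_s$ |

A sum of consecutive $\mathsf P_s$ has $\Delta=0$ and symmetric $W^2$. Its net confusion in $G_1$ is a directed path of unit weight. So $N_M(W^1)=1$, and also $N_J(W^1)=1$ if the sum has at most two terms. Hence $\alpha_1\ge[u]_2$ in the joint case, and $\alpha_1\ge[u]_\infty$ in the marginal case. Sums of consecutive $\mathsf Q_s$ give the corresponding bounds on $\alpha_2$.

The configurations $\mathsf R_s$ give $\beta\ge[v]_1$. In the marginal case, take $\sum_s\mathsf Q_s$ and add 1 to $W^2_{1,n}$. This closes the path in $G_2$, so $N_M(W^1)=N_M(W^2)=0$. Also $\Delta=1$ and $\mathrm{err}=[v]_\infty$. Hence $\beta\ge[v]_\infty$, which completes the proof of Theorem 4. ∎

**Proof of (6).** Multiply the entries in (S4) by $|r_i-r_j|$. The new matrices are antisymmetric, with entries at most $2\rho_n$ and $2$ in absolute value. They are therefore $4\rho_n$-admissible and $4$-admissible. Now apply (S3), Lemma 2 and Theorem 1(a). ∎

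**The number of constraints.** Suppose that the ratios are distinct, and take $U,V$ from (S4). Use the same two costs in both groups, with coefficients $\mu^2_i\max(V_{ij},0)$ and $\mu^2_i\max(-V_{ij},0)$. Equalizing both gives $\sum V_{ij}D_{ij}=0$. For calibrated classifiers, the other two terms on the right of (S3) vanish by symmetry, so $W^1=0$. Both costs then vanish for $G_2$ as well. Every off-diagonal rate has a positive coefficient in one of them, so $W^2=0$.

In the other direction, choose one ordered pair $(i,j)$ from each unordered pair of classes. For small $\tau>0$, set $W^1_{ij}=W^1_{ji}=\tau$ and $W^2_{ij}=W^2_{ji}=r_i\tau$. Algorithm 1 gives calibrated classifiers whose error rates are all positive, and $c_{ij}(h_1)=c_{ij}(h_2)$ for each of the $\binom K2$ chosen pairs. ∎
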